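# PROBABILISTIC CONSTRAINED LINEAR PROGRAMMING WITH AN ARBITRARY NORMAL TECHNOLOGY MATRIX: A SUBEXPONENTIAL APPROXIMATION ALGORITHM AND A MATCHING CONDITIONAL LOWER BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear function is minimized over a polytope under the constraint $\mathsf P(Ax\le\beta)\ge p$. Here $p>1/2$ is fixed, $A$ has $m$ rows, and $(A,\beta)$ is normally distributed with arbitrary covariances. For fixed $\vartheta>1$ we seek a feasible point that costs no more than the optimum of the same problem with all standard deviations multiplied by $\vartheta$, assuming that this second problem is feasible. For every $\alpha>1/\vartheta^2$ a randomized algorithm finds such a point in time $\exp(O(m^\alpha))$ times a polynomial in the input length. Under the randomized exponential time hypothesis no $\alpha<1/\vartheta^2$ is possible, and no polynomial time algorithm attains $\vartheta=o(\sqrt{\log m})$.

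## 1 Introduction

Let the $m\times n$ matrix $A$ and the vector $\beta$ have a joint normal distribution, given in the form

$$(A,\beta)=(A_0,\beta_0)+\sum_{l=1}^N g_l\,(A_l,\beta_l),$$

where $g=(g_1,\dots,g_N)$ is standard normal and the coefficient arrays are rational. The covariance matrix is unrestricted and may be singular. The $i$th row of $Ax\le\beta$ reads $a_i(x)'g\le b_i(x)$, where $a_i$ and $b_i$ are affine in $x$. If the random part of the data is multiplied by $\vartheta$, the probability that all rows hold becomes

$$G_\vartheta(x)=\mathsf P\big(\vartheta\,a_i(x)'g\le b_i(x),\ i=1,\dots,m\big). \tag{1.1}$$

Our subject is the problem

$$G_1(x)\ge p,\qquad x\in X,\qquad \min c'x, \tag{1.2}$$

where $X$ is a bounded polyhedron given by rational inequalities, $c$ is rational, and $1/2<p<1$ is fixed. The length of the input is denoted by $\ell$. The inequalities defining $X$ are counted in $\ell$ but not in $m$.

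For one row the problem is convex [12], [23]. Prékopa [20] proved convexity for several rows when the cross-covariance matrices of the columns are proportional, or when the rows are independent with proportional covariance matrices. He then solved the problem by nonlinear programming. Later convexity theorems, such as [10] and [22], require $p$ to exceed a threshold that depends on the data. We ask how well (1.2) can be solved when no such condition holds.

Accuracy will be measured by the size of the random perturbations, as in Ben-Tal and Nemirovski [1]. Let $v(\vartheta)$ be the optimum of (1.2) with $G_\vartheta$ in place of $G_1$. It is attained when finite, because $G_\vartheta$ is upper semicontinuous. We say that a randomized algorithm has *factor* $\vartheta\ge1$ if, whenever $v(\vartheta)<\infty$, it returns with probability at least $2/3$ a point satisfying

$$x\in X,\qquad G_1(x)\ge p,\qquad c'x\le v(\vartheta). \tag{1.3}$$

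Thus the original constraints hold exactly, and only the standard of comparison is relaxed.

The usual tractable substitute for (1.2) is the Bonferroni approximation, which allows each row the failure probability $(1-p)/m$ (see [17]). It is a second order cone program, and its factor is $\Phi^{-1}(1-(1-p)/m)/\Phi^{-1}(p)=O(\sqrt{\log m})$, where $\Phi$ is the standard normal distribution function. We prove the following.

- For fixed $\vartheta>1$ and $\alpha>1/\vartheta^2$, the factor $\vartheta$ is attained in time $\exp(O(m^\alpha))\,\ell^{O(1)}$ (Theorem 7).
- Under the randomized exponential time hypothesis, this is impossible for $\alpha<1/\vartheta^2$, and the order of the Bonferroni factor cannot be improved in polynomial time (Theorem 9).

For example, the critical exponent for the factor 2 is $1/4$. The lower bounds hold for independent rows, so they apply as soon as the proportionality in Theorem 4 of [20] is dropped. These are worst-case statements, and no practical efficiency is claimed for the algorithm.

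We know of no earlier algorithm with a constant factor for all covariances whose time is subexponential in $m$ and polynomial in the remaining data. An inapproximability theorem and a bicriteria algorithm for chance constrained covering problems were given by Xie and Ahmed [24]. The approximation of a *given* Gaussian supremum or polyhedron by a few linear forms is studied in [13], [7] and [16], and Theorem 5 is a result of this kind. In (1.2), however, the polyhedron depends on the unknown optimal point, and the main difficulty is to find its important faces.

Section 2 contains the geometric tools, Section 3 the algorithm, and Section 4 the lower bounds. We write $\gamma$ for the standard normal measure in any dimension and $B$ for the unit ball. For a matrix, $\|\cdot\|$ is the Frobenius norm and $|\cdot|_\infty$ is the largest absolute entry. Besides linear programming and the ellipsoid method [9], we use three known theorems.

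**THEOREM 1** (Prékopa [19]). *If $f(x,y)$ is logarithmic concave, then so is $\int f(x,y)\,dy$.*

**THEOREM 2** (Ehrhard [8], Borell [2]). *For convex sets $K_0,K_1$ of positive measure, $0<\lambda<1$ and $r\ge0$,*

$$\Phi^{-1}\gamma\big(\lambda K_1+(1-\lambda)K_0\big)\ge\lambda\Phi^{-1}\gamma(K_1)+(1-\lambda)\Phi^{-1}\gamma(K_0), \tag{1.4}$$

$$\Phi^{-1}\gamma(K_0+rB)\ge\Phi^{-1}\gamma(K_0)+r. \tag{1.5}$$

**THEOREM 3** (Johnson and Lindenstrauss [11]). *Let $0<\varepsilon<1$. For any $k$ vectors of length at most 1 there are $k$ vectors in dimension $O(\varepsilon^{-2}\log(k+1))$ whose Gram matrix differs from that of the given vectors by at most $\varepsilon$ in every entry.*

## 2 Approximation theorems concerning the function (1.1)

The first theorem collects known facts (see [14] and [6]). We include the short proof.

**THEOREM 4.** *Let $K$ be closed and convex with $\gamma(K)\ge\Phi(u)$, $u>0$. Then*

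(a) $K\supset uB$;

(b) $\gamma(\rho K)\ge\Phi(\rho u)$ *for $\rho\ge1$;*

(c) *the section of $K$ by a linear subspace has standard normal measure at least $\Phi(u)$ in that subspace.*

PROOF. Every closed half-space containing $K$ has measure at least $\Phi(u)$, so it contains $uB$. This gives (a). Hence $\rho K\supset K+(\rho-1)uB$, and (1.5) gives (b).

For (c), write points as $(g,w)$, the subspace being $w=0$, and put $h(w)=\Phi^{-1}\gamma\{g:(g,w)\in K\}$. If one section is the whole space, then so is the section at $0$, and we are done. Otherwise $h<\infty$. The function $h$ is concave by (1.4) and finite near $0$ by (a), so $h(w)\le h(0)+y'w$ for some $y$. Therefore

$$\Phi(u)\le\int\Phi(h(0)+y'w)\,d\gamma(w)=\Phi\Big(h(0)\big/\sqrt{1+|y|^2}\Big),$$

and $h(0)\ge u$. □

The next theorem is the source of the exponent $1/\vartheta^2$.

**THEOREM 5.** *Suppose that $K=\{g:t_i'g\le1,\ i=1,\dots,m\}$ has measure at least $p>1/2$. Let $1\le\lambda<\sigma$ and $0<\eta<1$. There is a set $J\subset\{1,\dots,m\}$ with*

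$$|J|\le 1\Big/\Phi\Big(\frac\lambda\sigma\,\Phi^{-1}(\eta)+\Big(1-\frac\lambda\sigma\Big)\Phi^{-1}\big(p-\tfrac12\big)\Big) \tag{2.1}$$

*such that $K_J=\{g:t_j'g\le\lambda,\ j\in J\}$ satisfies*

$$\gamma\big(K_J\cap\{t_i'g>\sigma\}\big)\le\eta,\qquad i=1,\dots,m. \tag{2.2}$$

PROOF. Start with $J=\emptyset$. As long as (2.2) fails for some $i$, add this $i$ to $J$. Just before such a step put

$$C_1=K_J\cap\{t_i'g>\sigma\},\qquad C_0=K_J\cap\{t_i'g\ge0\}.$$

Then $\gamma(C_1)>\eta$, and $\gamma(C_0)\ge p-1/2$ because $K_J\supset K$. The step removes $K_J\cap\{t_i'g>\lambda\}$ from $K_J$, and this set contains $(\lambda/\sigma)C_1+(1-\lambda/\sigma)C_0$. By (1.4) its measure is at least the denominator in (2.1). The sets removed in different steps are disjoint, which proves (2.1). □

For fixed $p,\lambda,\sigma$ and $\eta\to0$, the bound (2.1) is $\eta^{-\lambda^2/\sigma^2+o(1)}$.

We now replace the indicator of a polyhedron by a smooth function. For $\tau,\delta>0$ put

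$$\varphi(y)=\Big(1+\sum_{j=1}^k e^{\tau(y_j-1-\delta)}\Big)^{-1},\qquad F_\Sigma(y)=-\log\mathsf E\,\varphi(y+Y),\qquad y\in\mathbb R^k,$$

where $Y$ is centered normal with covariance matrix $\Sigma$. For a matrix $T$ with $k$ rows, define a measure and its Cramér transform by

$$d\nu_T(g)=\varphi(Tg)\,d\gamma(g),\qquad I_T(z)=\sup_a\Big[a'z-\log\int e^{a'g}\,d\nu_T(g)\Big].$$

The measure $\nu_T$ has a positive logarithmic concave density. We have $\nu_T\le\gamma$, and its total mass is $|\nu_T|=\exp(-F_{TT'}(0))$.

The interpolation used in the next proof is standard (see [5]), and inequalities of the form (2.5) appear in [3].

**THEOREM 6.** *There are finite convex functions $\psi_\Sigma\ge0$ on $\mathbb R^k$, indexed by the positive semidefinite matrices $\Sigma$, with the following properties.*

(a) *For every $T$ and $z$,*

$$I_T(z)=\tfrac12|z|^2+\psi_{TT'}(Tz). \tag{2.3}$$

(b) *We have $|F_\Sigma-F_{\bar\Sigma}|\le2\tau^2|\Sigma-\bar\Sigma|_\infty$ and*

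$$\psi_\Sigma(y)-\psi_{\bar\Sigma}(\bar y)\le\tau\max_j(y_j-\bar y_j)_++2\tau^2|\Sigma-\bar\Sigma|_\infty. \tag{2.4}$$

(c) *Every open half-space $H$ contains a point with $I_T(z)\le-\log\nu_T(H)$. On the other hand, for all $z\in H$ and $0<\varepsilon<1$,*

$$I_T(z)\ge-(1-\varepsilon)\log\nu_T(H)+\log\varepsilon. \tag{2.5}$$

(d) *If $|\nu_T|>1/2$, then $I_T(0)\le-\log(|\nu_T|-1/2)$.*

PROOF. Put $\pi_j=\varphi(y)e^{\tau(y_j-1-\delta)}$, so that $\pi_j\ge0$ and $\sum\pi_j\le1$. Then

$$\partial_j\varphi=-\tau\pi_j\varphi,\qquad \partial_j\partial_l\varphi=\tau^2\big(2\pi_j\pi_l-\pi_j1_{\{j=l\}}\big)\varphi .$$

By Theorem 1, $F_\Sigma$ is convex. By the first identity its gradient lies in $M=\{\mu\ge0:\sum\mu_j\le\tau\}$.

Let $Y_s$ have covariance matrix $(1-s)\Sigma+s\bar\Sigma$. The heat equation and the second identity give

$$\Big|\frac d{ds}\mathsf E\varphi(y+Y_s)\Big|=\frac12\Big|\sum_{j,l}(\bar\Sigma-\Sigma)_{jl}\,\mathsf E\,\partial_j\partial_l\varphi(y+Y_s)\Big|\le\frac32\tau^2|\Sigma-\bar\Sigma|_\infty\,\mathsf E\varphi(y+Y_s).$$

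Hence $|F_\Sigma-F_{\bar\Sigma}|\le\frac32\tau^2|\Sigma-\bar\Sigma|_\infty$. The convex conjugates $F^*_\Sigma$ and $F^*_{\bar\Sigma}$ therefore have the same domain and satisfy the same bound on it.

For $\Sigma=TT'$ define

$$\psi_\Sigma(y)=\sup_w\Big[F_\Sigma(y+Tw)-\tfrac12|w|^2\Big]=\sup_{\mu\in M}\Big[\mu'y-F_\Sigma^*(\mu)+\tfrac12\mu'\Sigma\mu\Big]. \tag{2.6}$$

The second equality follows by writing $F_\Sigma$ in terms of its conjugate and exchanging the suprema. The first expression is nonnegative. The second is finite and convex, depends on $T$ only through $\Sigma$, and gives (2.4).

A translation of $\gamma$ shows that

$$\log\int e^{a'g}\,d\nu_T=\tfrac12|a|^2-F_\Sigma(Ta).$$

Substituting $a=z+w$ in the definition of $I_T$ gives (2.3).

To prove (c), let $z$ be the barycenter of $\nu_T$ restricted to $H$. It belongs to $H$, and Jensen's inequality gives $\int e^{a'g}d\nu_T\ge\nu_T(H)e^{a'z}$ for all $a$. This is the first assertion.

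Next write $H=\{t'g>\sigma\}$. The function $S(r)=\nu_T\{t'g>r\}$ is positive, strictly decreasing and, by Theorem 1, logarithmic concave. Taking a supporting line of $\log S$ at $\sigma$, we find $s>0$ such that

$$S(r)\le\min\{1,e^{-s(r-r_0)}\},\qquad r_0=\sigma+s^{-1}\log S(\sigma).$$

With $s_1=(1-\varepsilon)s$ we obtain

$$\int e^{s_1t'g}\,d\nu_T=\int s_1e^{s_1r}S(r)\,dr\le e^{s_1r_0}/\varepsilon .$$

The choice $a=s_1t$ now gives $I_T(z)\ge s_1(\sigma-r_0)+\log\varepsilon$ for $z\in H$, which is (2.5).

Finally, $\int e^{a'g}d\nu_T\ge\nu_T\{a'g\ge0\}\ge|\nu_T|-1/2$ for all $a$, which proves (d). □

## 3 Algorithmic solution of Problem (1.2)

**THEOREM 7.** *Fix $1/2<p<1$, a rational $\vartheta>1$ and $\alpha>1/\vartheta^2$. There is a randomized algorithm with factor $\vartheta$ for Problem (1.2), with arbitrary covariances, whose running time is $\exp(O(m^\alpha))\,\ell^{O(1)}$.*

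The idea is as follows. At an optimal point, about $m^{1/\vartheta^2}$ rows control all the others. We guess their covariance matrix approximately, and we try to learn the rows themselves. Every trial matrix compatible with the guess defines a linear program whose feasible points satisfy the probabilistic constraint. If this program is too expensive, its dual solution offers a short list of corrections, one of which moves the trial matrix closer to the true one. The corrections are counted as in the perceptron theorem [18].

PROOF. **Parameters.** We may assume $\alpha<1$. Choose $1/\vartheta^2<\alpha_1<\alpha$ and a rational $0<\delta<1/4$ so small that the numbers

$$\rho=1+\delta,\qquad \lambda=1+2\delta,\qquad \sigma=\vartheta/\rho$$

satisfy $\lambda<\sigma$ and $(1+3\delta)\lambda^2/\sigma^2<\alpha_1$. Put $u=\Phi^{-1}(p)$, fix an integer $C\ge2+1/u$, and set

$$k=\lceil m^{\alpha_1}\rceil,\quad \tau=\lceil2\delta^{-1}\log m\rceil,\quad \Delta=\tau^{-3},\quad L=\lceil(1+\delta)\log m\rceil,\quad R=\lceil\sqrt{2L+8}\rceil .$$

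By adding rows $0\le0$ we may assume that $m$ exceeds any constant depending on $p,\vartheta,\alpha$. All terms $o(1)$ refer to $m\to\infty$ and are uniform in the data. We call a quantity *admissible* if it is at most $\exp(k\log^{O(1)}m)\,\ell^{O(1)}$. It suffices to achieve admissible running time.

The function $\varphi$ of Section 2 now satisfies

$$\varphi(y)\ge1-1/m\ \text{ if }\max_j y_j\le1,\qquad \varphi(y)\le m^{-2}\ \text{ if }\max_j y_j>\lambda. \tag{3.1}$$

**The optimal point.** Let $x^*$ attain $v(\vartheta)$. By Theorem 4(a), $b_i(x^*)\ge u\vartheta|a_i(x^*)|$. Put $t_i=\vartheta a_i(x^*)/b_i(x^*)$, with $t_i=0$ if $b_i(x^*)=0$. Then $|t_i|\le1/u$, and the set $\{g:t_i'g\le1\text{ for all }i\}$ has measure at least $p$.

Apply Theorem 5 with $\eta=m^{-1-3\delta}$. By the choice of $\delta$ we have $|J|\le k$. Let $T^*$ be the $k\times N$ matrix with rows $t_j'$, $j\in J$, completed by zero rows, and put $\Sigma^*=T^*T^{*\prime}$. From (2.2) and (3.1),

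$$|\nu_{T^*}|\ge(1-1/m)p,\qquad \nu_{T^*}\{t_i'g>\sigma\}\le\eta+m^{-2}\le2\eta. \tag{3.2}$$

If $\rho\,a_i(x^*)'z>b_i(x^*)$, then $t_i'z>\sigma$. Apply (2.5) with $\varepsilon=\delta$. Since $(1-\delta)(1+3\delta)>1+\delta$, we obtain for every $i$ and $z$

$$\rho\,a_i(x^*)'z>b_i(x^*)\quad\Longrightarrow\quad I_{T^*}(z)>L+6. \tag{3.3}$$

**Guessing the covariance matrix.** By Theorem 3, there is a $k\times d$ matrix, with $d=\log^{O(1)}m$, whose rows have a Gram matrix within $\Delta/2$ of $\Sigma^*$ in every entry. Round its entries to multiples of $\Delta/(8Cd)$. The resulting matrix $W$ has rows of length at most $C$, and

$$|WW'-\Sigma^*|_\infty\le\Delta. \tag{3.4}$$

The algorithm tries every $k\times d$ matrix $W$ on this grid with rows of length at most $C$. Their number is admissible. We call $W$ *correct* if (3.4) holds.

For each $W$ consider the compact convex set of $k\times N$ matrices

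$$\mathcal C_W=\{T:\ \Sigma-TT'\text{ is positive semidefinite for some }\Sigma\text{ with }|\Sigma-WW'|_\infty\le\Delta\}.$$

It contains $0$, and it contains $T^*$ if $W$ is correct. Its members have rows of length at most $2C$.

**The auxiliary linear programs.** For $T\in\mathcal C_W$ put

$$Q_T(z)=\tfrac12|z|^2+\psi_{WW'}(Tz).$$

We construct a polytope $U(T)$, given as the projection of a rational polytope with a description of admissible size, such that

$$\{Q_T\le L+1\}\subset U(T)\subset\{Q_T\le L+4\}\subset RB. \tag{3.5}$$

Tabulate $\psi_{WW'}$, with error at most $1/2$, on the grid of mesh $1/(2\tau)$ in $[-2CR,2CR]^k$. By convexity and (2.4), the lower convex envelope of the table differs from $\psi_{WW'}$ by at most 1 on this cube. Replace each term $z_l^2/2$ by its piecewise linear interpolant of mesh $1/N$ on $[-R,R]$. These two replacements give a polyhedral convex function which lies between $Q_T-1$ and $Q_T+2$ on its domain, and this domain contains $RB$. Its sublevel set at $L+3$ is the required $U(T)$.

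The table can be computed in admissible time. Indeed, use the first formula of (2.6) with the factor $W$. The function $\log\varphi(y+Ww)$ is $C\tau$-Lipschitz in $w\in\mathbb R^d$. Hence the supremum in (2.6), and the integral defining $F_{WW'}$, can be evaluated to the required accuracy on grids in $\mathbb R^d$ whose radius and reciprocal mesh are $\log^{O(1)}m$.

Consider the problem

$$\min c'x,\qquad x\in X,\qquad \rho\,a_i(x)'z\le b_i(x)\quad\text{for all }z\in U(T),\ i=1,\dots,m. \tag{3.6}$$

Dualizing the maximization over $z$ turns it into a linear program of admissible size. If $U(T)$ is empty, we discard $T$. Otherwise the dual of (3.6) is

$$\max_{\kappa_i\ge0,\ \zeta_i\in\kappa_iU(T)}\ \min_{x\in X}\Big[c'x+\sum_i\big(\rho\,a_i(x)'\zeta_i-\kappa_ib_i(x)\big)\Big],$$

which is also a linear program of admissible size. Take an optimal dual solution, or an unbounded direction if (3.6) is infeasible. Put $z_i=\zeta_i/\kappa_i$, choosing any point of $U(T)$ if $\kappa_i=0$. Then the $m$ constraints

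$$\rho\,a_i(x)'z_i\le b_i(x),\qquad i=1,\dots,m, \tag{3.7}$$

together with $x\in X$, give the same optimal value as (3.6). This includes the value $+\infty$.

**Feasibility.** We claim that if $W$ is correct and $T\in\mathcal C_W$, then every feasible point of (3.6) satisfies

$$G_1(x)\ge\Phi\big((1+\delta/2)u\big)>p. \tag{3.8}$$

Take $\Sigma$ as in the definition of $\mathcal C_W$, and let $\tilde T=(T,(\Sigma-TT')^{1/2})$. This is a $k\times(N+k)$ matrix with $\tilde T\tilde T'=\Sigma$. As $|\Sigma-\Sigma^*|_\infty\le2\Delta$, Theorem 6(b) and (3.2) give

$$|\nu_{\tilde T}|\ge e^{-4/\tau}(1-1/m)p=p-o(1).$$

By Theorem 6(a) and (d), the convex set $V=\{I_{\tilde T}\le L\}\subset\mathbb R^{N+k}$ has the origin in its interior.

If $(z,0)\in V$, then $Q_T(z)\le L+2/\tau\le L+1$ by (2.3) and (2.4), so $z\in U(T)$. Thus $\rho\,a_i(x)'z\le b_i(x)$ holds on the section of $V$ by $\mathbb R^N$, and in particular $b_i(x)\ge0$. Apply the Hahn–Banach theorem to $b_i(x)$ times the gauge of $V$. It extends $a_i(x)$ to a vector $\tilde a_i\in\mathbb R^{N+k}$ for which

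$$H_i=\{\tilde z:\rho\,\tilde a_i'\tilde z>b_i(x)\}$$

is disjoint from $V$. The first part of Theorem 6(c) shows that $\nu_{\tilde T}(H_i)\le e^{-L}$.

Let $\tilde K$ be the complement of the union of the $H_i$. It is closed and convex, and

$$\gamma(\tilde K)\ge\nu_{\tilde T}(\tilde K)\ge p-o(1)-me^{-L}=p-o(1).$$

Its section by $\mathbb R^N$ has measure $G_\rho(x)$. Theorem 4(c) gives $G_\rho(x)\ge\Phi(u-o(1))$, and Theorem 4(b) then gives $G_1(x)\ge\Phi(\rho(u-o(1)))$. This proves (3.8).

**The search.** For every $W$ we build a tree of depth $2kC^2\tau^2R^2+1$ whose nodes are members of $\mathcal C_W$. The root is $0$. At a node $T$ we solve (3.6), record an optimal point if there is one, and compute $z_1,\dots,z_m$. For each pair $i\le m$, $j\le k$ we form

$$T^+=T+\frac1{\tau R^2}\,e_jz_i', \tag{3.9}$$

where $e_j$ is the $j$th unit vector. The corresponding child is a point of $\mathcal C_W$ within distance $1/m$ of the Frobenius projection of $T^+$ onto $\mathcal C_W$.

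This child is found by the ellipsoid method [9]. The set of pairs $(T,\Sigma)$ defining $\mathcal C_W$ is bounded and convex, has an exact membership test, and contains the ball of radius $\Delta/4$ around $(0,WW'+\frac\Delta2I)$. By moving slightly towards this center and rounding, we keep the entries of all nodes at $O(\log(mN))$ bits. The number of nodes and the work at each node are therefore admissible.

Let $W$ be correct, and suppose that the value of (3.6) at a node $T$ exceeds $v(\vartheta)$. Then $x^*$ violates one of the constraints (3.7), say the $i$th. By (3.3) and (3.5),

$$I_{T^*}(z_i)>L+6,\qquad Q_T(z_i)\le L+4 .$$

Subtracting, and using (2.3), (2.4) and (3.4), we get

$$2<\tau\max_j\big((T^*-T)z_i\big)_{j,+}+2/\tau ,$$

where the subscript $+$ denotes the positive part. Hence the $j$th component of $(T^*-T)z_i$ exceeds $1/\tau$ for some $j$. Since $|z_i|\le R$, the matrix (3.9) for this pair satisfies

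$$\|T^*-T^+\|^2\le\|T^*-T\|^2-\frac2{\tau^2R^2}+\frac1{\tau^2R^2}=\|T^*-T\|^2-\frac1{\tau^2R^2}.$$

Exact projection onto $\mathcal C_W$ does not increase the distance from $T^*$. As long as $\|T^*-T\|\le C\sqrt k$, the projection error adds at most $2C\sqrt k/m+m^{-2}\le1/(2\tau^2R^2)$ to the squared distance. So some child decreases the squared distance from $T^*$ by at least $1/(2\tau^2R^2)$.

At the root this squared distance is at most $kC^2$. Consequently the tree contains a node where the value of (3.6) is at most $v(\vartheta)$. The point recorded there satisfies (3.8).

**Selection.** Estimate $G_1$ at every recorded point by simulation. The gap in (3.8) is a positive constant, so a number of trials logarithmic in the number of points suffices for the following: with probability at least $2/3$, we accept all points satisfying (3.8) and reject all points with $G_1<p$. Finite precision causes no difficulty, because moving $g$ by at most $\varepsilon$ can change its membership in a given half-space with probability at most $\varepsilon$. The cheapest accepted point satisfies (1.3). □

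## 4 Lower bounds for the solution time of Problem (1.2)

The *randomized exponential time hypothesis* (see [4]) states that, for some $\varepsilon>0$, no randomized algorithm decides the satisfiability of 3-CNF formulas in $n_0$ variables in time $O(2^{\varepsilon n_0})$ with error probability at most $1/3$.

We first encode a formula by a polytope whose points are sparse only if the formula is satisfiable. Strong inapproximability results for problems of this type are due to Umans [21] and Marx [15], and the use of hash functions inside a monotone circuit follows Marx. We need a particular quantitative form as a tool, and we prove it in full.

**THEOREM 8.** *Let a 3-CNF formula have $n_0=sr$ variables, and let $m\ge2^r$ be a power of two. In randomized time $(mn_0)^{O(1)}$ one can construct a polyhedron $X\subset[0,1]^n$, with distinguished coordinates $x_1,\dots,x_m$, having the following properties.*

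(a) *If the formula is satisfiable, some point of $X$ has at most $s$ nonzero distinguished coordinates.*

(b) *If it is not, then with probability at least $1-e2^{-m}$ every point of $X$ has more than $m2^{-r}/11$ nonzero distinguished coordinates.*

PROOF. Put $b=2^r$ and regard assignments as words of length $s$ over the alphabet $\{0,\dots,b-1\}$. Let $h$ be a random map from the nonempty words of length at most $s$ to $\{1,\dots,m\}$, with uniform and $m$-wise independent values. It can be obtained by truncating the values of a random polynomial of degree less than $m$ over a sufficiently large field of characteristic two. It is then computed by a circuit of size $(mn_0)^{O(1)}$.

Given $S\subset\{1,\dots,m\}$, call a word *alive* if $h$ maps all its nonempty prefixes into $S$. With probability at least $1-e2^{-m}$,

$$\text{every }S\text{ with }|S|\le m/(11b)\text{ has fewer than }m\text{ nonempty alive words.} \tag{4.1}$$

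Indeed, otherwise some set of exactly $m$ nonempty words, closed under taking nonempty prefixes, is mapped into such an $S$. Record, in breadth-first order, which children of the empty word and of these $m$ words belong to the set. This shows that there are at most $\binom{b(m+1)}m\le e(eb)^m$ such sets. The probability of failure is thus at most $2^m\cdot e(eb)^m(11b)^{-m}\le e2^{-m}$.

We now build a circuit of AND and OR gates whose $m$ inputs describe $S$. The *code* of a word lists each of its bits together with the complement of that bit. By De Morgan's rules, a function computed by a small circuit is also computed from the code by a small monotone circuit. In particular there is a monotone circuit $\mathrm{Sat}$ that tests whether a word satisfies the formula. There are also monotone circuits $\mathrm{Test}_j$ that test, for a word $w$ of length $j$, whether $h(w)\in S$. Here we take the disjunction over $i$ of "$i\in S$ and $h(w)=i$".

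Fix a prime $q$. For each length $j$ and each residue $t$ modulo $q$, introduce a wire $o_{j,t}$ and a vector $y_{j,t}$ of $2jr$ wires. Set $o_{0,t}=1$ exactly when $t=0$. For each letter $a$, let $y^a_{j-1,t}$ be $y_{j-1,t}$ followed by the code of $a$, and define

$$f_{j,t,a}=o_{j-1,t}\wedge\mathrm{Test}_j(y^a_{j-1,t}),\qquad o_{j,\bar t}=\bigvee f_{j,t,a},\qquad y_{j,\bar t}=\bigvee\big(f_{j,t,a}\wedge y^a_{j-1,t}\big).$$

The disjunctions run over the pairs $(t,a)$ with $bt+a\equiv\bar t\pmod q$, and the last is taken componentwise. The output for $q$ is $\bigvee_t(o_{s,t}\wedge\mathrm{Sat}(y_{s,t}))$. The whole circuit is the conjunction of these outputs over the first $n_0m^2$ primes. Its size is $(mn_0)^{O(1)}$.

Read words as integers in base $b$. By induction and monotonicity, if an alive word has length $j$ and residue $t$, then $o_{j,t}=1$ and $y_{j,t}$ dominates its code. Hence, for a satisfying word, the circuit accepts the set of the at most $s$ values of $h$ on its nonempty prefixes.

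Conversely, suppose that (4.1) holds and $|S|\le m/(11b)$. The product of the positive differences between alive words of equal length is less than $2^{n_0m^2}$, so one of our primes $q$ does not divide it. For this $q$, alive words of equal length have different residues. Induction now shows that $o_{j,t}=1$ exactly when there is an alive word of length $j$ and residue $t$, and that $y_{j,t}$ then equals its code. If the formula is unsatisfiable, the output for $q$ is therefore $0$.

Finally, let all gates have two inputs and give every wire a variable in $[0,1]$. The input variables are $x_1,\dots,x_m$. Impose $y\le y_1$ and $y\le y_2$ for an AND gate, and $y\le y_1+y_2$ for an OR gate. Fix the constant wires at their values and the output at 1. This defines $X$. An accepted set gives a 0–1 point of $X$. At any point of $X$, a wire with a positive variable is true for $S=\{i\le m:x_i>0\}$, so this set is accepted. Both assertions follow. □

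**THEOREM 9.** *Assume the randomized exponential time hypothesis, and fix $1/2<p<1$.*

(a) *For fixed $\vartheta>1$ and $0<\alpha<1/\vartheta^2$, no algorithm with factor $\vartheta$ runs in time $\exp(O(m^\alpha))\,\ell^{O(1)}$.*

(b) *No polynomial time algorithm has factor $\vartheta(m)=o(\sqrt{\log m})$.*

*Both statements hold even when $c=0$ and all entries of $A$ and $\beta$ are independent with positive variances.*

PROOF. We first allow zero variances. Take $X$ from Theorem 8, put $c=0$, and use the rows

$$(g_i-\mu)x_i\le0,\qquad i=1,\dots,m, \tag{4.2}$$

with an integer $\mu$ to be chosen. At a point with exactly $j$ nonzero distinguished coordinates we have $G_\vartheta(x)=\Phi(\mu/\vartheta)^j$.

Suppose that, as $n_0\to\infty$,

$$s\,\Phi(-\mu/\vartheta)\to0,\qquad m2^{-r}\,\Phi(-\mu-1)\to\infty. \tag{4.3}$$

For large $n_0$, a satisfiable formula then has $v(\vartheta)=0$. Moreover, every point of $X$ with $G_1(x)\ge p$ has at most $m2^{-r}/11$ nonzero distinguished coordinates. Run the supposed algorithm for its stated time, and accept if it returns a point of $X$ with at most that many nonzero distinguished coordinates. By Theorem 8 this decides satisfiability with error probability at most $1/3$. It remains to choose the parameters.

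For (a), take $\alpha<\alpha_1<1/\vartheta^2$ and $\alpha_1\vartheta^2<\zeta<1$. Put $r=1$ and $s=n_0$. Let $m$ be the least power of two with $m^{\alpha_1}\ge n_0$, and let $\mu=\lceil\sqrt{2\zeta\log m}\,\rceil$. The two expressions in (4.3) are

$$m^{\alpha_1-\zeta/\vartheta^2+o(1)}\quad\text{and}\quad m^{1-\zeta+o(1)},$$

so (4.3) holds. The total time is $\exp(O(n_0^{\alpha/\alpha_1}))\,n_0^{O(1)}=2^{o(n_0)}$, contrary to the hypothesis.

For (b), fix $s$ and add variables so that $s$ divides $n_0$. Put $r=n_0/s$, $m=4^r$ and $\mu=\lceil\sqrt{(\log m)/2}\,\rceil$. Then $\mu/\vartheta(m)\to\infty$, and the second expression in (4.3) is $m^{1/4+o(1)}$. So (4.3) holds again. The total time is $O((mn_0)^{C_1})=O(2^{2C_1n_0/s}n_0^{C_1})$, where $C_1$ does not depend on $s$. For large $s$ this contradicts the hypothesis.

Finally we make all variances positive. Let $D$ be the depth of the circuit. By induction, a wire of height $j$ whose variable is at least $2^{j-D}$ is true for $S=\{i\le m:x_i\ge2^{-D}\}$. Hence Theorem 8(b) remains valid when "nonzero" is replaced by "at least $2^{-D}$". Put $\varepsilon=2^{-D}/(mn)$ and replace (4.2) by

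$$(g_i-\mu)x_i+\varepsilon^2\Big(g_{i0}+\sum_{j=1}^ng_{ij}x_j\Big)\le\varepsilon,$$

with new independent standard normal variables $g_{ij}$. The input length remains polynomial in $mn_0$.

For any $x\in X$, with probability $1-o(1)$ all $m$ added random terms have absolute value at most $\varepsilon$, even after multiplication by $\vartheta$. On this event each old row implies the new one, so satisfiable formulas still have $v(\vartheta)=0$. On the same event, at noise level 1, a new row with $x_i\ge2^{-D}$ implies $g_i\le\mu+1$. By (4.3), a point with $G_1(x)\ge p$ therefore has at most $m2^{-r}/11$ distinguished coordinates of size at least $2^{-D}$. The preceding argument applies with this count in the acceptance test. □
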